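# Coordinating Multiple Robots That Can Stop: The Limits of Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Peng and Akella showed that minimum time coordination of double integrator robots on specified paths is a convex mixed integer program, provided each robot is able to stop within each path segment. We keep this stopping assumption and ask which other dynamics admit such a result. Let the acceleration and braking limits α(v) and β(v) be continuous, positive, nonincreasing functions of speed. If vα/β and vβ/α are both nondecreasing, one change of variable makes the program convex. In every other case, with speed limits part of the input, the feasible timetables can form a nonconvex set, and the minimum completion time is NP-hard to approximate within some constant factor, even after all passing orders are fixed. With constant braking, the condition says exactly that the available power never falls as speed rises.**

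**We also treat limits that depend on position. Convexity holds for frictionless, gravity-free manipulators with symmetric torque limits, and for car-like robots with a friction circle. Gravity can destroy it: for any fixed slope, however small, the same hardness holds for double integrators when a segment may contain a downhill ramp followed by level ground.**

## I. INTRODUCTION

This paper determines how far the convexity approach to multiple robot coordination extends beyond the double integrator. Peng and Akella [1] divide each robot's path into segments and optimize the speeds and times at the segment boundaries. Binary variables decide which robot passes first through each collision zone. If every robot must be able to stop within every segment (their Assumption 6.1), the resulting mixed integer nonlinear program (MINLP) is convex. Branch-and-bound then finds the global optimum, since it can solve each continuous subproblem globally.

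Real actuators rarely have constant limits. A motor loses torque as it speeds up, a manipulator's limits vary along its path, and a slope shifts both limits of a vehicle. Peng and Akella list Cartesian manipulators and car-like robots as the next cases to consider. Losing convexity in one set of variables settles nothing, since other variables may restore it. We therefore prove lower bounds that hold for every choice of variables. All our results are under the stopping assumption.

For speed-dependent limits α(v) and β(v), subject to the regularity conditions of Section III, we find the exact boundary. It is the condition that

$$v\,\frac{\alpha(v)}{\beta(v)}\quad\text{and}\quad v\,\frac{\beta(v)}{\alpha(v)}\quad\text{are both nondecreasing.}\tag{1}$$

Under (1), the MINLP is convex in a new speed variable. If (1) fails anywhere, then for suitable speed limits even a single leaf of the branch-and-bound tree is NP-hard to approximate within some constant factor. With constant braking, a constant-power motor lies exactly on the boundary.

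For position-dependent limits, a reflection argument proves convexity whenever the constraints on squared speed and acceleration are convex and centrally symmetric. This covers both extensions named above, in the absence of gravity and joint friction. The symmetry cannot simply be dropped, because one kind of ramp, of arbitrarily small slope, already makes the leaves NP-hard.

Section II reviews related work, and Section III states the problem. Sections IV and V contain the convexity results. Section VI proves the lower bounds, and Section VII gives examples.

## II. RELATED WORK

*Multiple Robot Coordination:* The closest work is [1], which builds on the formulation in [2]. Our Theorem 4.2 contains the convexity result of [1, Theorem 6.7] as the case of constant limits. Akella and Peng [3] coordinate manipulators by uniformly time-scaling their velocity profiles. Altché, Qian, and de La Fortelle [4] discretize time and solve a mixed integer linear program. Coordination along given paths is NP-hard when the passing orders must be chosen [5]. With the orders fixed and only speed limits imposed, it reduces to a simple temporal network and is easy [6]. Fixed-order problems with dynamics have been treated by local nonlinear programming [7] and by convex approximation and relaxation [8]. We know of no earlier characterization of the dynamics for which the formulation of [1] is convex.

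*Trajectory Planning:* Using squared speed as the variable makes the minimum time problem for one robot convex for a wide class of position-dependent constraints [9], [10]. Lemma 5.1 is this standard argument. It does not cover the stopping assumption, which is a disjunction over the possible stopping points. Convex reformulations for a single vehicle with a power limit are studied in [11].

*Project Scheduling:* Reductions from satisfiability to precedence networks with discrete choices of duration are known from the time-cost tradeoff problem [12]. Forcing variables toward 0 or 1 with a concave function is also standard [13]. We use both ideas. The additional work here is to obtain the concave function from an arbitrary violation of (1), or from a ramp.

## III. COORDINATION PROBLEM REVIEW

### A. MINLP Formulation

Each robot $\mathcal A_i$ moves forward along its path, from rest to rest, with speed at most $V_i$. An instance lists the speed limits, the segment lengths, and the collision zones. A collision zone is a pair of segments, of different robots, that may not be occupied simultaneously.

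For a segment, let $\tau^{min}(v_s,v_e)$ be the least traversal time with entry speed $v_s$ and exit speed $v_e$. The *stopping set* $\Sigma$ consists of the pairs $(v_s,v_e)$ joined by some admissible motion that is at rest at a point of the segment. The *stopping assumption* requires $(v_s,v_e)\in\Sigma$. The motion actually executed need not stop. We verify below that every traversal time $\tau\ge\tau^{min}$ is then attainable.

Let $t_{ik}$ and $v_{ik}$ be the time and speed at which $\mathcal A_i$ enters its $k$th segment, with $t_{i1}=0$. Once a passing order is chosen at every zone, MINLP-I of [1] becomes the following *fixed-order problem*:

$$
\begin{aligned}
&\text{Minimize } C_{max}\ \text{ subject to:}\\
&\quad C_{max}\ge \text{the arrival time of each robot},\\
&\quad t_{i(k+1)}-t_{ik}\ge\tau^{min}_{ik}(v_{ik},v_{i(k+1)}),\\
&\quad (v_{ik},v_{i(k+1)})\in\Sigma_{ik},\\
&\quad t_{i(k+1)}\le t_{jh}\quad\text{if segment $k$ of $\mathcal A_i$ precedes segment $h$ of $\mathcal A_j$.}
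\end{aligned}
$$

A *timetable* is the vector of times in a feasible solution. In the full MINLP, the order constraints and the choice of paths on a roadmap are linear constraints with binary variables [1]. The MINLP is therefore convex, meaning that its continuous relaxation is convex, whenever every $\Sigma$ is a convex set on which $\tau^{min}$ is a convex function.

The stopping assumption implies the feasible velocity constraint (4) of [1], so we do not use Lemma 4.1 of that paper. This matters because that constraint alone is not convex in the speeds. For example, $|v_s^2-v_e^2|\le1$ holds at $(1,0)$ and $(5/4,3/4)$ but not at their midpoint.

### B. A Single Robot on a Segment

*Definition 3.1:* A *drive* is a pair of continuous, positive, bounded functions $\alpha,\beta$ on $[0,\infty)$ such that $v^2/\alpha(v)$ and $v^2/\beta(v)$ are nondecreasing. A robot with this drive obeys $-\beta(v)\le\dot v\le\alpha(v)$. The drive is *balanced* if it satisfies (1).

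Any pair of continuous, positive, nonincreasing limits is a drive. Define

$$A(v)=\int_0^v\frac{z\,dz}{\alpha(z)},\quad I(v)=\int_0^v\frac{dz}{\alpha(z)},\quad B(v)=\int_0^v\frac{z\,dz}{\beta(z)},\quad J(v)=\int_0^v\frac{dz}{\beta(z)}.$$

Thus $A$ and $I$ are the distance and time needed to reach speed $v$ from rest, and $B$ and $J$ are the distance and time needed to stop. Note that $dI=dA/v$ and $dJ=dB/v$.

With speed limit $V$, the fastest rest-to-rest motion over a distance $L$ has peak speed $w(L)=\min\{V,(A+B)^{-1}(L)\}$. Its duration is

$$H(L)=I(w)+J(w)+\frac{L-A(w)-B(w)}{w}.$$

Differentiation gives $H'(L)=1/w(L)$.

*Lemma 3.2:* On a segment of length $S$,

$$\Sigma=\{(v_s,v_e)\in[0,V]^2: B(v_s)+A(v_e)\le S\}.$$

For $(v_s,v_e)\in\Sigma$, put $L=S+A(v_s)+B(v_e)$. Then $w(L)\ge\max\{v_s,v_e\}$,

$$\tau^{min}=H(L)-I(v_s)-J(v_e),\tag{2}$$

and every time $\tau\ge\tau^{min}$ is attainable.

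*Proof:* As functions of position $x$, admissible speed profiles satisfy $dA(v)/dx\le1$ and $dB(v)/dx\ge-1$. Hence stopping and restarting need a distance of at least $B(v_s)+A(v_e)$. If this distance is available, the robot can brake to rest and then take the fastest motion from rest to $v_e$. Call this profile $v^\circ$.

The same two inequalities bound every profile by

$$v^*(x)=\min\{V,\ A^{-1}(A(v_s)+x),\ B^{-1}(B(v_e)+S-x)\}.$$

This profile is admissible. It is the fastest rest-to-rest profile of length $L$ with its initial part of length $A(v_s)$ and its final part of length $B(v_e)$ removed. This proves (2) and the bound on $w$.

As $z$ falls from $V$ to $0$, the admissible profiles $\min\{v^*,\max\{v^\circ,z\}\}$ take every time between those of $v^*$ and $v^\circ$. Waiting at the stopping point of $v^\circ$ gives all larger times. ■

## IV. CONVEXITY FOR SPEED-DEPENDENT LIMITS

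For a balanced drive, we replace each speed $v$ by

$$U(v)=\int_0^v\sqrt{\frac{z}{\alpha(z)\beta(z)}}\;dz.\tag{3}$$

*Lemma 4.1:* For a balanced drive and any $S$ and $V$, the set $\Sigma$ and the function $\tau^{min}$ on it are convex in $(U(v_s),U(v_e))$.

*Proof:* Put $f=\sqrt{v\beta/\alpha}$ and $g=\sqrt{v\alpha/\beta}$. Then

$$\frac{dA}{dU}=f,\qquad \frac{dB}{dU}=g,\qquad \frac{dI}{dU}=\frac fv,\qquad \frac{dJ}{dU}=\frac gv.$$

By (1), $f$ and $g$ are nondecreasing. So $A$ and $B$ are convex in $U$, and $\Sigma$ is convex.

Since $fg=v$, the functions $f/v$ and $g/v$ are nonincreasing. Hence $f$ and $g$ are locally Lipschitz on $(0,\infty)$, and almost everywhere

$$0\le f'\le f/v,\qquad 0\le g'\le g/v.\tag{4}$$

Move along a line with direction $(p,q)$ through the interior of $\Sigma$, in the new variables. Dots denote derivatives along this line. Put $\ell_s=pf(v_s)$ and $\ell_e=qg(v_e)$, so that $\dot L=\ell_s+\ell_e$. By (2),

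$$\dot\tau^{min}=pf(v_s)\Big(\frac1w-\frac1{v_s}\Big)+qg(v_e)\Big(\frac1w-\frac1{v_e}\Big).$$

This expression is locally Lipschitz, so it suffices to show that its derivative is nonnegative almost everywhere. The derivative has three terms.

1) The term from $v_s$ is

$$\frac{p^2}{U'(v_s)}\left[f'(v_s)\Big(\frac1w-\frac1{v_s}\Big)+\frac{f(v_s)}{v_s^2}\right]\ \ge\ \frac{p^2f(v_s)}{U'(v_s)\,v_s\,w}\ =\ \frac{\ell_s^2\,\alpha(v_s)}{w\,v_s^2}.$$

Here we used $w\ge v_s$, (4), and $U'f=v/\alpha$.

2) In the same way, the term from $v_e$ is at least $\ell_e^2\beta(v_e)/(wv_e^2)$.

3) The term from $w$ is $-(\ell_s+\ell_e)\dot w/w^2$. It vanishes almost everywhere on the set where $w=V$. Elsewhere it equals $-(\ell_s+\ell_e)^2/(wD)$, where $D=w^2/\alpha(w)+w^2/\beta(w)$.

By the Cauchy–Schwarz inequality,

$$(\ell_s+\ell_e)^2\le\left(\frac{\ell_s^2\alpha(v_s)}{v_s^2}+\frac{\ell_e^2\beta(v_e)}{v_e^2}\right)\left(\frac{v_s^2}{\alpha(v_s)}+\frac{v_e^2}{\beta(v_e)}\right).$$

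The last factor is at most $D$, by Definition 3.1 and $w\ge\max\{v_s,v_e\}$. Thus the three terms have a nonnegative sum. Convexity extends to the boundary of $\Sigma$ by continuity. ■

*Theorem 4.2 (Convexity Result I):* If every robot has a balanced drive, then under the stopping assumption the MINLP is convex in the variables (3), on specified paths or on a roadmap. In particular, the timetables of every fixed-order problem form a convex set.

*Proof:* The substitution depends only on the robot's drive, so adjacent segments use the same variable at their common boundary. Apply Lemma 4.1 to each segment. The set of timetables is a projection of the convex feasible set. ■

The proof uses (1) only at speeds up to the robot's limit.

## V. CONVEXITY FOR POSITION-DEPENDENT LIMITS

Let $E(x)=v(x)^2/2$, so that $E'(x)$ is the acceleration along the path. In this section a *profile* is a Lipschitz function $E\ge0$ with

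$$(E(x),E'(x))\in K(x)\quad\text{for almost every }x.$$

The sets $K(x)\subset\mathbb R^2$ are closed and convex. We assume that all of them contain one fixed disc centered at the origin and lie inside another. The traversal time of a profile is $\int(2E)^{-1/2}dx$. We write $E_s$ and $E_e$ for its end values.

*Lemma 5.1:* The set $\Sigma$ consists of the end values of the profiles that have a zero. The function $\tau^{min}$ is convex in $(E_s,E_e)$. On $\Sigma$, every time $\tau\ge\tau^{min}$ is attainable.

*Proof:* Suppose a profile vanishes at $x_0$. Its maximum with a small positive multiple of $\operatorname{dist}(x,\{0,x_0,S\})$ is a profile with the same end values, the same zero, and finite time. This proves the first claim.

Convex combinations of profiles are profiles, and time is a convex functional of $E$. So $\tau^{min}$ is convex. It is attained, because profiles are uniformly Lipschitz, uniform limits of profiles are profiles, and time is lower semicontinuous.

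Convex combinations of a fastest profile and a finite-time profile with a zero give all intermediate times, by dominated convergence. Waiting gives all larger times. ■

It remains to decide whether $\Sigma$ is convex. Averaging two profiles does not answer this, because the average of profiles that stop at different points need not stop at all. We remove the difficulty by allowing $E$ to change sign.

*Theorem 5.2 (Convexity Result II):* Under the stopping assumption, the MINLP is convex in the squared speeds if each segment satisfies one of the following conditions.

1) $K(x)=-K(x)$ for all $x$.

2) $K(x)=[-V^2/2,V^2/2]\times[-\beta(x),\alpha(x)]$, where $\alpha(x)/\beta(x)$ is nondecreasing along the segment.

*Proof:* By Lemma 5.1, it suffices to prove that $\Sigma$ is convex.

1) Given a profile $E$ with a zero at $x_0$, define $\tilde E=E$ before $x_0$ and $\tilde E=-E$ after $x_0$. By symmetry, $(\tilde E,\tilde E')\in K(x)$ almost everywhere. The end values of $\tilde E$ are $E_s$ and $-E_e$.

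Do this for two profiles, and let $F$ be a convex combination of the results. Then $(F,F')\in K(x)$ and $F(0)\ge0\ge F(S)$, so $F$ has a zero. By symmetry again, $|F|$ is a profile. It has a zero, and its end values are the required convex combination.

2) Within the square $[0,V^2/2]^2$, the set $\Sigma$ consists of the points dominated by a point of the curve

$$x\mapsto\Big(\int_0^x\beta,\ \int_x^S\alpha\Big).$$

The slope of this curve is $-\alpha(x)/\beta(x)$, which is nonincreasing. So the region below it is convex. ■

Condition 1 holds for a rigid-body manipulator without gravity or joint friction, on a regular $C^2$ path. Its joint torques have the form $m(x)E'+n(x)E$. They may be confined to any compact convex set that is symmetric about the origin and has the origin in its interior. Speed limits take the form $|E|\le E_{max}(x)$. Condition 1 also holds for a car-like robot on a path of bounded curvature $\kappa(x)$, with a speed limit and the friction circle $(E')^2+(2\kappa E)^2\le a_{max}^2$.

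## VI. LOWER BOUNDS

### A. The Two Cases

One reduction handles both of the following cases.

*Case D (drive):* All robots have the same drive, and $v\alpha/\beta$ fails to be nondecreasing.

*Case R (ramp):* All robots have $\alpha=\beta=1$ on level ground. Some segments begin with a downhill ramp of unit length, on which the acceleration limit is $1+\sigma$ and the braking limit is $1-\sigma$. Here $\sigma\in(0,1)$ is fixed. The functions $A,B,I,J$ refer to level ground.

A segment without a ramp is *plain*. A *special* segment is plain in Case D and begins with a ramp in Case R. On a special segment of length $S\ge1$, there are functions $r,G,c$ of the entry speed $v$ with the following properties.

- **(F1)** Under full acceleration with no speed limit, the speed $z$ at a position $x\ge1$ satisfies $A(z)=x+r(v)$. The elapsed time is $I(z)-G(v)$.
- **(F2)** For $v,u\le V$, we have $(v,u)\in\Sigma$ if and only if $c(v)+A(u)\le S$.

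In Case D, take $r=A$, $G=I$, and $c=B$. In Case R, with $E=v^2/2$, take

$$r=E+\sigma,\qquad G=\frac{v+\sigma\sqrt{v^2+2+2\sigma}}{1+\sigma},\qquad c=\min\Big\{\frac{1+\sigma}{1-\sigma}E-\sigma,\ E+\sigma\Big\}.$$

To check (F1) in Case R, note that the robot leaves the ramp at speed $z_1=\sqrt{v^2+2+2\sigma}$, after time $(z_1-v)/(1+\sigma)$. To check (F2), note that full braking stops the robot at $E/(1-\sigma)$ if $E\le1-\sigma$, and at $E+\sigma$ otherwise. Full acceleration from that point gives $u^2/2=S-c(v)$, and any later stop gives less.

In both cases, $r\ge0$ and $r+c\ge0$. The functions $G$ and $c$ are continuous, strictly increasing, and unbounded.

These functions describe a tradeoff. Entering fast saves the time $G(v)$. It also moves the earliest stopping point forward, and so lowers the permitted exit speed through $c(v)$. The exchange is governed by

$$\varphi=c\circ G^{-1}.$$

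*Lemma 6.1:* In both cases there are $G(0)\le\xi_0<\xi_1$ such that $\varphi$ lies strictly above its chord on $(\xi_0,\xi_1)$.

*Proof:* In Case D, $\varphi'(G(v))=v\alpha(v)/\beta(v)$, which fails to be nondecreasing. In Case R, $G$ is smooth with positive derivative, while the derivative of $c$ jumps down at $E=1-\sigma$. So $\varphi$ is not convex, and it exceeds some chord at some point. Take the maximal interval around that point on which it exceeds that chord. ■

Extend $\varphi$ by a constant to the left of $G(0)$, and define

$$\Delta=\xi_1-\xi_0,\qquad \psi(s)=\frac{\varphi(\xi_0+s\Delta)-\varphi(\xi_0)}{\varphi(\xi_1)-\varphi(\xi_0)},\qquad \Lambda=-\inf\psi.$$

Then $\psi$ is continuous and nondecreasing, $0\le\Lambda<\infty$, and $\psi(s)>s$ for $0<s<1$. Put $\rho=\Lambda+5$, and fix $\varepsilon>0$ with

$$(2\rho+5)\varepsilon\le\min\{\gamma,\ 0.05\},\qquad\text{where }\ \gamma=\min_{0.05\le s\le0.9}(\psi(s)-s)>0.\tag{5}$$

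### B. Gates and Splitters

Let $W$ be a large speed such that $A(W)$ is rational. Choose a rational speed limit $V\in[2W,3W]$, and put $\delta=1/W-1/V=\Theta(1/W)$. Asymptotic notation refers to $W\to\infty$, with everything in Section VI-A fixed. A *long* segment is a plain segment of length $\lceil A(V)+B(V)\rceil$. Every pair of speeds in $[0,V]^2$ lies in its stopping set.

Since $\alpha$ is bounded, $A(W)=\Omega(W^2)$ and

$$|u-W|=O\big(|A(u)-A(W)|/W\big).\tag{6}$$

The same estimates hold for $B$.

*Lemma 6.2:* There is a number $y^*$ such that a long segment entered at speed $u$ takes time at least

$$y^*+\delta\,(A(W)-A(u)).$$

If $|A(W)-A(u)|\le m=O(W)$, this bound is attained up to $O(m^2/W^3)$ with exit speed $V$. With time reversed, the same holds for the exit speed, with $B$ in place of $A$ and a number $p^*$ in place of $y^*$.

*Proof:* The fastest motion accelerates to $V$ and then cruises. Its time is $F(u)=I(V)-I(u)+(S-A(V)+A(u))/V$. Put $y^*=F(W)$. Then

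$$F(u)-y^*=\delta\,(A(W)-A(u))+\int_u^W\Big(\frac1z-\frac1W\Big)\,dA(z).$$

The integral is nonnegative for $u$ on either side of $W$. By (6), it is $O(m^2/W^3)$. ■

We build two kinds of robot with speed limit $V$. For such a robot, a pair of traversal times is *attainable* if some choice of boundary speeds satisfies all its stopping constraints and allows both times.

A *gate* has four segments: a long segment, a special segment $X$ of length $A(W)$, a long segment $Y$, and another long segment. It converts haste on $X$ into a small delay on $Y$, according to $\psi$.

*Lemma 6.3:* For large $W$, there are numbers $\bar x,\bar y$ and $0<\mu\le\varepsilon\Delta$ with the following properties.

1) The pair $(\tau_X,\tau_Y)=(\bar x-j\Delta,\ \bar y+j\mu)$ is attainable for $j=0$ and $j=1$.

2) For every real $s$, an attainable pair with $\tau_X\le\bar x-s\Delta$ has $\tau_Y\ge\bar y+\mu\,(\psi(s-\varepsilon)-\varepsilon)$.

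In particular, every attainable pair has $\tau_Y\ge\bar y-(\Lambda+1)\mu$.

*Proof:* Put

$$\mu=\delta\,(\varphi(\xi_1)-\varphi(\xi_0)),\qquad \bar x=I(W)-\xi_0+\varepsilon\Delta,\qquad \bar y=y^*+\delta\varphi(\xi_0)+\varepsilon\mu.$$

Since $\mu=\Theta(1/W)$, we have $\mu\le\varepsilon\Delta$ for large $W$. Let $v$ and $u$ be the entry and exit speeds of $X$.

1) Choose $v=G^{-1}(\xi_j)$, and choose $u$ with $A(u)=A(W)-c(v)$. This satisfies (F2), and $u=W+O(1/W)$. On $X$, accelerate fully to a speed $w$ and then brake fully to $u$. By (F1), the switching speed satisfies

$$(A+B)(w)=(A+B)(u)+r(v)+c(v).$$

Thus $w\ge u$, and both $A(w)-A(u)$ and $B(w)-B(u)$ are $O(1)$. For large $W$, the switch occurs beyond the ramp and $w<V$. Using $dI=dA/z$ and $dJ=dB/z$, the time on $X$ is

$$I(w)-G(v)+J(w)-J(u)=I(W)-\xi_j+O(1/W)\le\bar x-j\Delta.$$

By Lemma 6.2, $Y$ can be crossed in time

$$y^*+\delta\varphi(\xi_j)+O(W^{-3})\le\bar y+j\mu.$$

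Both times may be lengthened to the stated values.

2) No motion is faster than full acceleration. By (F1) and $r\ge0$, this gives $\tau_X\ge I(W)-G(v)$. So $\tau_X\le\bar x-s\Delta$ implies $G(v)\ge\xi_0+(s-\varepsilon)\Delta$. By (F2), $A(W)-A(u)\ge c(v)$. Lemma 6.2 now yields

$$\tau_Y\ge y^*+\delta\,\varphi(\xi_0+(s-\varepsilon)\Delta)=\bar y+\mu\,(\psi(s-\varepsilon)-\varepsilon).$$

The final claim follows by taking $s$ sufficiently negative. ■

A *splitter* has five segments. The middle one is plain, of length $\lceil A(W)+B(W)\rceil$, and the others are long. Call the second segment $P$ and the fourth $Q$. A splitter must lose about $\Delta$ time units on $P$ and $Q$ together, but it can choose where to lose them.

*Lemma 6.4:* For large $W$, there are numbers $p,q$ such that $(\tau_P,\tau_Q)=(p,q+\Delta)$ and $(p+\Delta,q)$ are attainable, and every attainable pair satisfies

$$\tau_P+\tau_Q\ge p+q+(1-\varepsilon)\Delta.$$

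*Proof:* Let $v$ be the exit speed of $P$ and $u$ the entry speed of $Q$. The stopping constraint of the middle segment gives $B(v)+A(u)\le B(W)+A(W)+1$. By Lemma 6.2, $\tau_P+\tau_Q\ge p^*+y^*-\delta$.

The choices $B(v)=B(W)\pm\Delta/(2\delta)$ and $A(u)=A(W)\mp\Delta/(2\delta)$ satisfy that constraint. By Lemma 6.2 with $m=O(W)$, they allow the times $p^*\mp\Delta/2+O(1/W)$ and $y^*\pm\Delta/2+O(1/W)$. Take

$$p=p^*-\Delta/2+\varepsilon\Delta/3,\qquad q=y^*-\Delta/2+\varepsilon\Delta/3,$$

and take $W$ large enough that $\delta$ and both error terms are at most $\varepsilon\Delta/3$. ■

Fix $W$ so that Lemmas 6.3 and 6.4 hold and $A(W)\ge2$.

### C. The Reduction

We reduce from satisfiability of formulas with three distinct variables in each clause and at most four occurrences of each variable. This problem is NP-complete (Tovey [14]). For each variable, add the clause $\lambda\vee\bar\lambda$ consisting of its two literals. This does not affect satisfiability.

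The segments $P,Q,X,Y$ will be *bridges*. A bridge is shared by two or three robots, has the same length for each of them, and forms a collision zone for each pair of them. All other segments are collision-free *roads*.

*Splitters.* Create one splitter for each variable. For the positive literal $\lambda$, set $(P_\lambda,p_\lambda,\theta_\lambda)=(P,p,M)$. For the negative literal, use $(Q,q,2M)$. Here $M$ is a large integer fixed below.

*Gates.* Create one gate for each occurrence of a literal in a clause. Each gate shares its literal or its clause with at most six other gates. We can therefore greedily give each gate $g$ a time $\theta_g\in\{3M,4M,\dots,9M\}$, so that gates with a common literal or clause have different times. Put $T=10M$.

*Carriers.* The remaining robots transmit delays. They have a rational speed limit $V_0\le1$ with $A(V_0)+B(V_0)\le1$, and all their segments have length at least 1. Setting every intermediate boundary speed to $V_0$ satisfies all their stopping constraints and minimizes all their traversal times at once. So a carrier is constrained only by a fixed minimum time on each segment.

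Running at these minimum times from time 0 gives the carrier's *nominal* timetable. Its *delay* at a boundary is the actual time minus the nominal time. Delay is nonnegative and nondecreasing along the path, and every such sequence of delays is possible.

There are three kinds of carrier.

1) Each literal $\lambda$ has a *starter*. It crosses $P_\lambda$ before the splitter, nominally leaving it at $\theta_\lambda$. Its nominal arrival time is $T$.

2) Each literal $\lambda$ has a *messenger*. It crosses $P_\lambda$ after the splitter, nominally entering it at $\theta_\lambda+p_\lambda$. It then visits the gates $g$ of $\lambda$ in order of $\theta_g$. It crosses $X_g$ before the gate, nominally leaving it at $\theta_g-\bar x$. Its nominal arrival time is $T-\Delta$.

3) A clause with gates $g_1,\dots,g_k$, listed in order of their times, has *relays* $0,\dots,k$. If $i\ge1$, relay $i$ crosses $Y_{g_i}$ after the gate, nominally entering it at $\theta_{g_i}+\bar y$. If $i<k$, it then crosses $Y_{g_{i+1}}$ before the gate, nominally leaving it at $\theta_{g_{i+1}}$. Its nominal arrival time is $T-(k-1)\mu$.

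Each carrier has a road before its first bridge, between consecutive bridges, and after its last bridge. We choose the road lengths to produce the stated nominal times. For sufficiently large $M$, all these lengths exceed 2. We also take $M$ so large that the splitters and gates have enough time on their roads in the next proof. Both requirements are independent of the formula.

All passing orders are now fixed.

*Lemma 6.5:* If the formula is satisfiable, there is a timetable with $C_{max}\le T$.

*Proof:* Fix a satisfying assignment. Put $j_\lambda=0$ if $\lambda$ is true and $j_\lambda=1$ otherwise.

The starters run without delay. Each splitter enters $P_\lambda$ at $\theta_\lambda$ and takes time $p_\lambda+j_\lambda\Delta$, as Lemma 6.4 allows. The messenger of $\lambda$ runs with delay $j_\lambda\Delta$ from its first bridge onward, and arrives by $T$.

Consider a clause, and let $n_i$ count the false literals among its first $i$ gates. Relay $i$ runs with delay $n_i\mu$ from its first bridge onward. Since $n_i\le k-1$, it arrives by $T$. The gate $g=g_i$, with literal $\lambda$, enters $X_g$, enters $Y_g$, and leaves $Y_g$ at the times

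$$\theta_g-\bar x+j_\lambda\Delta,\qquad \theta_g+n_{i-1}\mu,\qquad \theta_g+\bar y+n_i\mu.$$

It has at least $\bar x-j_\lambda\Delta$ time units on $X_g$ and exactly $\bar y+j_\lambda\mu$ on $Y_g$, as Lemma 6.3 allows. All passing orders are respected.

Every road of a splitter or gate is allotted at least $M$ minus a constant. For large $M$ this is enough, and these robots also arrive by $T$. ■

*Lemma 6.6:* If there is a timetable with $C_{max}\le T+\varepsilon\mu$, the formula is satisfiable.

*Proof:* Let $s_\lambda\Delta$ be the delay of the messenger of $\lambda$ on entering $P_\lambda$. The splitter cannot enter $P_\lambda$ before $\theta_\lambda$, so $s_\lambda\Delta\ge\tau_{P_\lambda}-p_\lambda$. By Lemma 6.4,

$$s_\lambda+s_{\bar\lambda}\ge1-\varepsilon.\tag{7}$$

Consider a clause with gates $g_1,\dots,g_k$. Let $d_0=0$, and let $d_i$ be the delay of relay $i$ on entering $Y_{g_i}$. The bound on $C_{max}$ gives $d_i\le(k-1+\varepsilon)\mu\le3\mu$.

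Suppose that the gate $g=g_i$, with literal $\lambda$, enters $Y_g$ at time $t$. The passing orders give

$$t\ge\theta_g+d_{i-1},\qquad t+\tau_Y\le\theta_g+\bar y+d_i.$$

Hence $\tau_Y-\bar y\le d_i-d_{i-1}$. Since $\tau_Y\ge\bar y-(\Lambda+1)\mu$, we also have

$$t\le\theta_g+(\Lambda+4)\mu\le\theta_g+(\Lambda+4)\varepsilon\Delta.$$

The gate follows the messenger onto $X_g$, so it enters no earlier than $\theta_g-\bar x+s_\lambda\Delta$. Therefore

$$\tau_X\le\bar x-\big(s_\lambda-(\Lambda+4)\varepsilon\big)\Delta.$$

Lemma 6.3 gives $d_i-d_{i-1}\ge\mu\,(\psi(s_\lambda-\rho\varepsilon)-\varepsilon)$. Summing over the clause, we obtain

$$\sum_{\lambda\text{ in the clause}}\psi(s_\lambda-\rho\varepsilon)\le k-1+4\varepsilon.\tag{8}$$

Call $\lambda$ *late* if $s_\lambda\ge0.9$. We claim that each variable has a late literal. Otherwise, (5) and (7) place both $s_\lambda-\rho\varepsilon$ and $s_{\bar\lambda}-\rho\varepsilon$ in $[0.05,0.9]$. For the clause $\lambda\vee\bar\lambda$, the left side of (8) is then at least

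$$1-\varepsilon-2\rho\varepsilon+2\gamma>1+4\varepsilon,$$

a contradiction.

Make one late literal of each variable false. If all three literals of an original clause were false, the left side of (8) would be at least $3\psi(0.85)>2.55>2+4\varepsilon$. So the assignment satisfies every clause. ■

### D. Nonconvexity and Hardness Results

*Theorem 6.7 (Lower Bound Result I):* Fix a drive that is not balanced. Consider fixed-order problems under the stopping assumption, in which all robots have this drive and the speed limits are part of the input.

1) For some instance, the timetables form a nonconvex set. Hence no convex program, with any speed variables or auxiliary variables, has exactly these timetables as its feasible time vectors.

2) There is $\eta>0$, depending only on the drive, such that approximating the minimum completion time within a factor $1+\eta$ is NP-hard.

*Theorem 6.8 (Lower Bound Result II):* Fix $\sigma\in(0,1)$. Both conclusions of Theorem 6.7 hold, with $\eta$ depending on $\sigma$, for double integrators with $a_{max}=1$ under the stopping assumption, when segments may begin with the ramp of Case R.

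*Proof of both theorems:* We first treat Cases D and R.

1) Apply the reduction to a formula with a single clause, and consider the first gate of that clause. Some satisfying assignment makes its literal true, and another makes it false. The timetables of Lemma 6.5 then give this gate the times $(\bar x,\bar y)$ and $(\bar x-\Delta,\bar y+\mu)$. Their midpoint violates Lemma 6.3, because (5) gives

$$\psi(1/2-\varepsilon)-\varepsilon\ge1/2+\gamma-2\varepsilon>1/2.$$

A projection of a convex set is convex, which proves the claim about convex programs.

2) By Lemmas 6.5 and 6.6, the optimum is at most $T$ for satisfiable formulas and exceeds $T+\varepsilon\mu$ for unsatisfiable ones. The constants $T,\varepsilon,\mu$ do not depend on the formula. Choose $\eta>0$ with $(1+\eta)^2T<T+\varepsilon\mu$.

Only the carriers' road lengths may be irrational, and they come from a finite list independent of the formula. Round them down to rationals, so slightly that each minimum traversal time falls by a factor of at most $1+\eta$. Every old timetable remains feasible. Conversely, multiplying a new timetable by $1+\eta$ gives a timetable for the old lengths. So the new optimum is at most $T$ or greater than $(1+\eta)T$, according as the formula is satisfiable or not. The construction takes polynomial time.

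It remains to treat a drive for which $v\beta/\alpha$ fails to be nondecreasing. Apply Case D to the drive $(\beta,\alpha)$, and then reverse all paths and passing orders. The map $t\mapsto C_{max}-t$ exchanges acceleration with braking. It preserves the stopping assumption, the optimum, and the traversal times of the bridges. ■

The hard instances use two speed limits and a fixed finite set of lengths. Each robot has at most 13 segments, and each bridge has at most three users.

## VII. EXAMPLES

Table I applies the results to several models, all under the stopping assumption. "Hard" means that both conclusions of Theorem 6.7 hold.

**TABLE I. Status of the fixed-order problem**

| Model | Status | Theorem |
|---|---|---|
| $\beta=1$, $\alpha=\min\{1,v^{-\nu}\}$, $0\le\nu\le1$ | Convex | 4.2 |
| The same, with any $\nu>1$ | Hard | 6.7 |
| $\beta=1$, and $\alpha$ halves while the speed less than doubles | Hard | 6.7 |
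| Manipulator with symmetric torque limits, no gravity or joint friction | Convex | 5.2 |
| Car-like robot with a friction circle on level ground | Convex | 5.2 |
| Double integrator, with a constant slope or a crest in each segment | Convex | 5.2 |
| Double integrator, with a downhill ramp that levels out inside a segment | Hard | 6.8 |

The exponent $\nu=1$ is the usual model of constant torque followed by constant power. The exponent $\nu=2$ models a motor whose power falls at high speed. The third row models an abrupt gear change.

The last two rows suggest a design rule. On a road with $\alpha=1+\sigma(x)$ and $\beta=1-\sigma(x)$, place a segment boundary wherever the downhill slope $\sigma(x)$ drops. If the slope is piecewise constant, this gives a convex MINLP by Theorem 5.2. The price is a stronger stopping requirement, since the robot must now be able to stop on both sides of each new boundary.

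## VIII. CONCLUSION

We have characterized the drives for which coordination under the stopping assumption is convex at all speed limits. They are exactly the balanced drives. For every other drive, the problem is NP-hard to approximate within some constant factor, even with all passing orders fixed. Convexity also extends to position-dependent constraints that are convex and centrally symmetric, but it does not extend to arbitrary sloped ground.

Several questions remain. The reduction for an unbalanced drive uses a speed limit that may be far above the speed at which balance fails. If a lower cap is imposed on the whole fleet, balance up to that cap is sufficient for convexity, but we have not shown it to be necessary. Our instances are given by segment lengths and collision zones, which are the data of the MINLP, and we do not claim a planar realization. We have not tried to optimize the constant $\eta$. Finally, it would be useful to locate the corresponding boundary when robots need only be able to stop in collision-free segments, as in MINLP-II of [1].
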